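# A short proof that the NPO relaxation of a differential non-commutative problem is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-commutative polynomial optimization (NPO), one minimizes the average of an operator polynomial over all Hilbert spaces, states and operators compatible with given polynomial constraints. Araújo, Garner and Navascués allowed some of the operators to evolve under ordinary differential equations, and showed that, under the Archimedean condition, the resulting problem has the same value as an ordinary NPO problem. Their proof solves the differential equations on short time intervals, each with its own Hilbert space, and then glues the pieces together. Here we give a short proof of the same theorem in which no differential equation has to be solved. One explicit formula produces the whole trajectory from a feasible point of the NPO problem. An integration by parts and the identity theorem then show that this trajectory is feasible.

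## I. Introduction

Non-commutative polynomial optimization (NPO) asks how small the average of a polynomial in operator variables can be, when the operators obey polynomial inequalities and the Hilbert space is left unspecified [1]. If the constraints certify that the variables are bounded, the answer is the limit of a hierarchy of semidefinite programs (SDPs). Such hierarchies are used, for example, to bound quantum correlations [2] and ground state energies [3].

Time evolution, on the other hand, is described by differential equations. To incorporate it, Araújo, Garner and Navascués [4] introduced *differential NPO (DNPO) problems*, which they applied to quantum time series and many-body quenches. The framework has since been adapted to quantum control [5]. Drawing on the occupation measure method of Lasserre et al. [6], the authors of [4] relax each DNPO problem to an NPO problem. Their main theorem states that this relaxation is exact whenever it is Archimedean.

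For commuting variables, statements of this kind follow from the theory of the continuity equation for measures [7–9]. For operator variables, the only proof we know of is the one in [4, Appendix A]. It is long, because it builds the trajectory from local power series, which must be shown to converge, to remain bounded and to fit together in one Hilbert space.

In this work we reverse the order of the argument. We first write down a family of linear maps $\Phi_t$ from polynomials to operators, for all times $t$ at once. These maps are positive, have the right boundary values and obey a linear version of the differential equation. It then remains to check that they are multiplicative. This holds because the failure of multiplicativity is an analytic function of $t$ whose derivatives all vanish at $t=0$.

Section II recalls the definition of a DNPO problem. In section III we describe its relaxation, state the theorem and compare the two proofs. Section IV contains our conclusions. The complete proof, which uses no result of [4], is in Appendix A.

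## II. Non-commutative problems with differential constraints

Let $\mathbb P$ be the $*$-algebra of complex polynomials in the non-commuting Hermitian variables $\tilde t$, $\tilde x=(\tilde x_1,\dots,\tilde x_M)$ and $\tilde y=(\tilde y_1,\dots,\tilde y_N)$, with $N\ge 2M$. For any $N$-tuple $Y$, we write
$$Y^{(0)}:=(Y_1,\dots,Y_M),\qquad Y^{(1)}:=(Y_{M+1},\dots,Y_{2M}).$$
These entries store the endpoints of the trajectory. Given finitely many polynomials $f,g_i,p_k,q_j\in\mathbb P$, the DNPO problem of [4] reads

$$
\mathbf P:\qquad
\begin{aligned}
p^\star:=\inf\;&\int_0^1\psi\big(f(t,X(t),Y)\big)\,dt\\
\text{such that }\;&p_k(t,X(t),Y)\ge0\quad\forall k,\ \forall t\in[0,1],\\
&\int_0^1\psi\big(q_j(t,X(t),Y)\big)\,dt\ge0\quad\forall j,\\
&\tfrac{d}{dt}X_i(t)=g_i(t,X(t),Y)\quad\forall i,\ \forall t\in[0,1],\\
&X(0)=Y^{(0)},\quad X(1)=Y^{(1)}.
\end{aligned}
\tag{1}
$$

The infimum runs over all Hilbert spaces $\mathcal H$, Hermitian operators $X_i(t),Y_j\in B(\mathcal H)$ and normalized states $\psi$ on $B(\mathcal H)$. As in [4], a non-Hermitian unknown is represented by its real and imaginary parts. The polynomials $g_i$ are arbitrary, and in particular need not be Hermitian.

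Derivatives are taken in operator norm. Taking them in the weak operator topology gives the same problem: a solution is then bounded by the uniform boundedness principle, hence Lipschitz by the differential equation, and hence continuously differentiable in norm.

## III. The NPO relaxation of a DNPO problem

The relaxation encodes the differential equation through the following map.

**Definition 1.** The *differentiation map* $\mathcal D:\mathbb P\to\mathbb P$ is the linear map determined by the Leibniz rule $\mathcal D(ab)=\mathcal D(a)b+a\mathcal D(b)$ and the values
$$\mathcal D\tilde t=1,\qquad \mathcal D\tilde x_i=g_i,\qquad \mathcal D\tilde y_j=0.$$

Along a feasible trajectory of $\mathbf P$, the product rule gives
$$\tfrac{d}{dt}h(t,X(t),Y)=(\mathcal Dh)(t,X(t),Y)\qquad\forall h\in\mathbb P.\tag{2}$$

Now regard $t\mapsto t\,\mathbb I$, $t\mapsto X_i(t)$ and $t\mapsto Y_j$ as elements of the $C^*$-algebra of continuous functions $F:[0,1]\to B(\mathcal H)$, with the state $F\mapsto\int_0^1\psi(F(t))\,dt$. The Gelfand–Naimark–Segal (GNS) construction turns them into Hermitian operators $\tilde T,\tilde X_i,\tilde Y_j$ on a Hilbert space $\tilde{\mathcal H}$, with a state $\omega$ such that
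$$\omega\big(h(\tilde T,\tilde X,\tilde Y)\big)=\int_0^1\psi\big(h(t,X(t),Y)\big)\,dt\qquad\forall h\in\mathbb P.\tag{3}$$

These operators and this state are feasible for the NPO problem

$$
\mathbf Q:\qquad
\begin{aligned}
q^\star:=\inf\;&\omega\big(f(\tilde T,\tilde X,\tilde Y)\big)\\
\text{such that }\;&[\tilde T,\tilde X_i]=[\tilde T,\tilde Y_j]=0\quad\forall i,j,\qquad \tilde T-\tilde T^2\ge0,\\
&p_k(\tilde T,\tilde X,\tilde Y)\ge0\quad\forall k,\\
&\omega\big(q_j(\tilde T,\tilde X,\tilde Y)\big)\ge0\quad\forall j,\\
&\omega\big((\mathcal Dh)(\tilde T,\tilde X,\tilde Y)\big)=\omega\big(h(1,\tilde Y^{(1)},\tilde Y)-h(0,\tilde Y^{(0)},\tilde Y)\big)\quad\forall h\in\mathbb P,
\end{aligned}
\tag{4}
$$

in which the Hilbert space, the Hermitian operators and the normalized state are all variable. Indeed, the operator constraints hold pointwise in $t$, the state inequalities follow from (3), and the last line follows from (3) by integrating (2). The objective value is unchanged, so
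$$q^\star\le p^\star.\tag{5}$$

**Definition 2 (Archimedean condition).** Problem $\mathbf Q$ is *Archimedean* if, for some $\lambda\in\mathbb R$, the polynomial
$$\lambda^2-\tilde t^2-\sum_i\tilde x_i^2-\sum_j\tilde y_j^2$$
is a finite sum of terms $s^\dagger e\,s$, where $s\in\mathbb P$ and $e$ is one of $1$, $p_k$, $\tilde t-\tilde t^2$, $\pm \mathrm i[\tilde t,\tilde x_i]$, $\pm \mathrm i[\tilde t,\tilde y_j]$.

This condition bounds the norms of feasible $\tilde T,\tilde X_i,\tilde Y_j$ by $|\lambda|$. We can now state the main theorem of [4].

**Theorem 1** (Araújo, Garner and Navascués). *If $\mathbf Q$ is Archimedean, then $p^\star=q^\star$. More precisely, for every feasible point of $\mathbf Q$ there is a feasible point of $\mathbf P$ for which (3) holds.*

We prove this in Appendix A by exhibiting the trajectory. Take $\omega$ to be given by a vector $\phi$. Let $\mathcal H$ be the closed subspace that the operators $\tilde Y_j$ generate from $\phi$, and let $V:\mathcal H\to\tilde{\mathcal H}$ be the inclusion. Then
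$$X_i(t)=V^\dagger\Big(\tilde Y_i+\chi_{[0,t]}(\tilde T)\,g_i(\tilde T,\tilde X,\tilde Y)\Big)V,\qquad t\in[0,1],\tag{6}$$
where $\chi_{[0,t]}$ is the indicator function of $[0,t]$. This is the integral form of the differential equation: the spectral projection selects the times up to $t$, and the compression to $\mathcal H$ integrates over them.

Two comments on the scope of the result are in order.

1. The Archimedean condition serves only to make the operators of a feasible point bounded, as it does in the original proof. Its other role in [4], the convergence of the SDP hierarchy to $q^\star$, comes from [1] and is not needed for Theorem 1.
2. Theorems 2 and 3 of [4] concern different relaxations, designed for Markovian problems and infinite spin chains. We do not treat them here.

### A. Relation to earlier arguments

The proof in [4] has four stages.

1. The interval $[0,1]$ is subdivided by applying the Cauchy–Kovalevskaya theorem to an auxiliary majorant equation.
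2. A state and a Hilbert space are attached to each subdivision point. This involves excluding eigenvalues of $\tilde T$, approximating the Dirac delta by polynomials, extracting a limit by the Banach–Alaoglu theorem and performing a further GNS construction.
3. The operator equation is solved by a power series on each subinterval, with a second majorization to control the remainders.
4. An induction moves all the pieces to a common Hilbert space while preserving their norm bounds.

In our proof, stage 2 becomes one integration by parts. All that remains of stages 1 and 3 is the elementary inequality (A6). Stage 4 disappears, since every $\Phi_t$ takes values in the same $B(\mathcal H)$ from the start.

Several ingredients are borrowed. The choice of $\mathcal H$ and the use of analyticity come from [4]. A scalar version of our formula (A2) is also derived there, as a property of the states at the subdivision points. Recovering continuous time slices from a weak continuity equation is standard for measures [7, Lemma 8.1.2]. Factorial estimates like (A6) belong to Cauchy's method of majorants and to the theory of analytic vectors [10]. Combining them with the Leibniz formula is the usual way to show that the exponential of a derivation is multiplicative; see [11] for a quantum stochastic analogue. Our contribution is to take the operator-valued formula (A2) as a *definition*, for all times, which replaces the construction of a solution by the verification of an identity.

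## IV. Conclusion

We have given a short proof that the NPO relaxation of an Archimedean DNPO problem is exact, together with a closed formula for the trajectory behind each feasible point. The argument relies on the initial values $X(0)$ and the evolving variables being represented on a common Hilbert space. The Markovian relaxation of [4] keeps them apart, and it would be interesting to find a counterpart of (6) in that setting.

## Appendix A: Proof of Theorem 1

In view of (5), it suffices to turn an arbitrary feasible point of $\mathbf Q$ into a feasible point of $\mathbf P$ satisfying (3). Besides calculus, we use three textbook facts [12].

* *GNS construction.* Every state on a unital $C^*$-algebra is a vector state in some unital $*$-representation.
* *Spectral theorem.* Let $0\le T\le\mathbb I$. For bounded Borel functions $u$ on $[0,1]$, the operator $u(T)$ commutes with every bounded operator that commutes with $T$, and it is positive if $u\ge0$. For fixed vectors $v,w$, the map $u\mapsto\langle v,u(T)w\rangle$ is integration against a finite complex Borel measure.
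* *Moments.* Two finite complex Borel measures on $[0,1]$ that agree on polynomials are equal.

Integrals of operator-valued functions are understood matrix element by matrix element. The plan is to define the maps $\Phi_t$, establish their linear properties (Lemma 2), prove that they are multiplicative (Lemma 3), and read off the trajectory.

Fix a feasible point of $\mathbf Q$ and write $\pi(h):=h(\tilde T,\tilde X,\tilde Y)$. By the Archimedean condition, the norms of $\tilde T,\tilde X_i,\tilde Y_j$ are at most some $\gamma\ge1$. Passing to the GNS representation of $\omega$ preserves these bounds, all constraints and all averages. We may therefore assume that $\omega=\langle\phi,\bullet\,\phi\rangle$ for a unit vector $\phi\in\tilde{\mathcal H}$.

Let $\mathbb P_Y\subset\mathbb P$ consist of the polynomials in $\tilde y$ alone, and put
$$\mathcal H:=\overline{\{\pi(a)\phi:a\in\mathbb P_Y\}},$$
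with inclusion $V:\mathcal H\to\tilde{\mathcal H}$. This space contains $\phi$ and is invariant under each $\tilde Y_j$. Let $Y_j\in B(\mathcal H)$ be the restriction of $\tilde Y_j$, which is Hermitian, and let $\psi$ be the state on $B(\mathcal H)$ given by $\phi$. Evaluation at the endpoints defines two unital homomorphisms $\mathbb P\to B(\mathcal H)$:
$$\rho_0(h):=h(0,Y^{(0)},Y),\qquad \rho_1(h):=h(1,Y^{(1)},Y).$$

For $a,b\in\mathbb P_Y$ we have $\mathcal D(a^\dagger hb)=a^\dagger(\mathcal Dh)b$. The last constraint in (4), applied to $a^\dagger hb$, thus says that
$$\big\langle\pi(a)\phi,\ \pi(\mathcal Dh)\,\pi(b)\phi\big\rangle=\big\langle\pi(a)\phi,\ (\rho_1(h)-\rho_0(h))\,\pi(b)\phi\big\rangle.$$
The vectors $\pi(a)\phi$ are dense in $\mathcal H$, so
$$V^\dagger\pi(\mathcal Dh)V=\rho_1(h)-\rho_0(h)\qquad\forall h\in\mathbb P.\tag{A1}$$

By (4), $0\le\tilde T\le\mathbb I$, and $\tilde T$ commutes with every $\pi(h)$. For $t\in[0,1]$, define the linear map $\Phi_t:\mathbb P\to B(\mathcal H)$ by
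$$\Phi_t(h):=\rho_0(h)+V^\dagger\chi_{[0,t]}(\tilde T)\,\pi(\mathcal Dh)\,V.\tag{A2}$$
Note that $\Phi_t(1)=\mathbb I$ and $\Phi_t(\tilde y_j)=Y_j$. For fixed $h$, the norm of $\Phi_t(h)$ is bounded uniformly in $t$, and its matrix elements are right-continuous in $t$, hence measurable.

**Lemma 2.** *For every $h\in\mathbb P$ and every bounded Borel function $u$ on $[0,1]$,*
$$V^\dagger u(\tilde T)\,\pi(h)\,V=\int_0^1u(t)\,\Phi_t(h)\,dt.\tag{A3}$$
*Moreover, for all $t\in[0,1]$:*

*(i) $\frac{d}{dt}\Phi_t(h)=\Phi_t(\mathcal Dh)$ in norm, with $\Phi_0=\rho_0$ and $\Phi_1=\rho_1$.*

*(ii) If $\pi(h)\ge0$, then $\Phi_t(h)\ge0$.*

*(iii) $\|\Phi_t(h)\|\le2\|\pi(h)\|$, and $\Phi_t(h)$ is Hermitian if $h$ is.*

*Proof.* Suppose first that $u$ is a polynomial. Consider the polynomial $U$ given on $[0,1]$ by
$$U(s):=\int_s^1u(t)\,dt=\int_0^1u(t)\,\chi_{[0,t]}(s)\,dt.$$
Then $U(1)=0$ and $\mathcal D\big(U(\tilde t)h\big)=-u(\tilde t)h+U(\tilde t)\,\mathcal Dh$. Applying (A1) to $U(\tilde t)h$ gives
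$$V^\dagger u(\tilde T)\pi(h)V=U(0)\,\rho_0(h)+V^\dagger U(\tilde T)\,\pi(\mathcal Dh)V.$$
Here $U(0)=\int_0^1u(t)\,dt$, and $U(\tilde T)=\int_0^1u(t)\chi_{[0,t]}(\tilde T)\,dt$ by Fubini's theorem. This proves (A3) for polynomials $u$. Each matrix element of either side of (A3) is the integral of $u$ against a finite complex measure on $[0,1]$. The two measures agree on polynomials, so they coincide, and (A3) holds in general.

(i) Use (A3) with $u=\chi_{[0,t]}$ and with $\mathcal Dh$ in place of $h$. Definition (A2) becomes
$$\Phi_t(h)=\rho_0(h)+\int_0^t\Phi_s(\mathcal Dh)\,ds.\tag{A4}$$
The integrand is bounded in norm, so $t\mapsto\Phi_t(h)$ is Lipschitz in norm for every $h$. In particular the integrand is norm continuous, and we can differentiate (A4). Setting $t=0$ in (A4) gives $\Phi_0=\rho_0$. Setting $t=1$ in (A2) and using (A1) gives $\Phi_1=\rho_1$.

(ii) For $u\ge0$, the operators $u(\tilde T)$ and $\pi(h)$ are positive and commute, so their product is positive. Let $v\in\mathcal H$. By (A3), the continuous function $t\mapsto\langle v,\Phi_t(h)v\rangle$ has a non-negative integral against every such $u$. It is therefore non-negative on all of $[0,1]$.

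(iii) If $h$ is Hermitian, apply (ii) to the polynomials $\|\pi(h)\|\pm h$. This shows that $\Phi_t(h)$ is Hermitian, with norm at most $\|\pi(h)\|$. The general bound follows by splitting $h$ into real and imaginary parts. ∎

**Lemma 3.** *For all $a,b\in\mathbb P$ and $t\in[0,1]$, we have $\Phi_t(ab)=\Phi_t(a)\Phi_t(b)$.*

*Proof.* We first show that $t\mapsto\Phi_t(h)$ is analytic for each $h\in\mathbb P$. By Lemma 2(i), it is smooth, with
$$\frac{d^n}{dt^n}\Phi_t(h)=\Phi_t(\mathcal D^nh).\tag{A5}$$

For a polynomial $h=\sum_w h_w\,w$, expanded in monomials $w$, let
$$\|h\|_\gamma:=\sum_w|h_w|\,\gamma^{\deg w}.$$
This norm is submultiplicative, and $\|\pi(h)\|\le\|h\|_\gamma$. Put $c:=\max\{1,\|g_1\|_\gamma,\dots,\|g_M\|_\gamma\}$. The map $\mathcal D$ sends a monomial $w$ to a sum of $\deg w$ terms, in each of which one letter is replaced by $0$, $1$ or some $g_i$. Hence every polynomial $h$ satisfies
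$$\|\mathcal Dh\|_\gamma\le c\,\deg(h)\,\|h\|_\gamma .$$
If $\ell\ge1$ bounds the degrees of $h$ and of all the $g_i$, then $\mathcal D^kh$ has degree at most $(k+1)\ell$. It follows that
$$\|\mathcal D^nh\|_\gamma\le(c\ell)^n\,n!\,\|h\|_\gamma.\tag{A6}$$

By (A5), (A6) and Lemma 2(iii), the remainder after $n$ terms of the Taylor series of $\Phi_t(h)$ about any $t_0\in[0,1]$ has norm at most $2\|h\|_\gamma\,(c\ell\,|t-t_0|)^n$. This tends to zero for $|t-t_0|<1/(c\ell)$. Thus $t\mapsto\Phi_t(h)$ is real analytic on $[0,1]$, endpoints included.

Consequently, both $t\mapsto\Phi_t(ab)$ and $t\mapsto\Phi_t(a)\Phi_t(b)$ are real analytic on $[0,1]$. Since $\mathcal D$ obeys the Leibniz rule and $\Phi_0=\rho_0$ is multiplicative, (A5) gives, for every $n\ge0$,
$$
\frac{d^n}{dt^n}\Big|_{t=0}\Phi_t(ab)
=\rho_0\big(\mathcal D^n(ab)\big)
=\sum_{k=0}^n\binom nk\rho_0(\mathcal D^ka)\,\rho_0(\mathcal D^{n-k}b)
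=\frac{d^n}{dt^n}\Big|_{t=0}\big(\Phi_t(a)\Phi_t(b)\big).
$$
By the identity theorem, applied to each matrix element, the two functions agree on all of $[0,1]$. ∎

We can now finish the proof. Set $X_i(t):=\Phi_t(\tilde x_i)$, which is formula (6). These operators are Hermitian by Lemma 2(iii). We know that $\Phi_t(1)=\mathbb I$ and $\Phi_t(\tilde y_j)=Y_j$, and (A4) gives $\Phi_t(\tilde t)=t\,\mathbb I$. Lemma 3 therefore implies that
$$\Phi_t(h)=h(t,X(t),Y)\qquad\forall h\in\mathbb P,\ \forall t\in[0,1].\tag{A7}$$

With (A7), each requirement of $\mathbf P$ follows from Lemma 2.

* Part (i), with $h=\tilde x_i$, gives $\frac d{dt}X_i(t)=g_i(t,X(t),Y)$, together with $X(0)=Y^{(0)}$ and $X(1)=Y^{(1)}$.
* Part (ii), with $h=p_k$, gives $p_k(t,X(t),Y)\ge0$ for every $t\in[0,1]$.
* Equation (A3) with $u=1$, averaged in $\phi$, is (3). For $h=q_j$ it gives the state constraints, and for $h=f$ it shows that the two objective values are equal.

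Every feasible point of $\mathbf Q$ thus yields a feasible point $(\mathcal H,\psi,X(t),Y)$ of $\mathbf P$ with the same value. Hence $p^\star\le q^\star$, and by (5), $p^\star=q^\star$. ∎
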